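\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\algorithmicrequire}{\textbf{Input}}
\renewcommand{\algorithmicensure}{\textbf{Output}}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\kb}{\overline{\Bbbk}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Extending Frobenius Inversion to All Nonsingular Quaternion Matrices}
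\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frobenius inversion reduces the inversion of a generic $n\times n$ quaternion matrix to four real $n\times n$ inversions. We determine how many are needed to handle every nonsingular input, for algorithms that use linear combinations and a number of matrix multiplications bounded independently of $n$, but no transposition and no access to entries. The answer is five. We give an algorithm with five inversions and five random scalars, and we prove that four inversions do not suffice even if the algorithm is chosen after seeing the input. In the same model, a finite-dimensional simple algebra of degree $d$ in characteristic zero, whose simple module has dimension $m$, requires exactly $m+d-1$ inversions. In particular, $r\times r$ block matrices require exactly $2r-1$ block inversions, against $r$ in the generic case.
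\end{abstract}

\maketitle

\section{Introduction}
Matrices over the quaternions $\HH$ are a standard tool for working with rotations and with multichannel signals, and their linear algebra is well developed \cite{Zhang97}. Since numerical libraries are tuned for real matrices, it is useful to express a quaternion matrix operation through a few real operations of the same size. For inversion this was done by Chen, Uhlmann and Ye \cite{CUY23}. Their generalization of the Frobenius formula inverts a generic quaternion matrix with two complex inversions, or with four real ones.

The subject of this paper is the word \emph{generic}. A footnote in \cite{CUY23} observes that randomization can weaken the hypotheses to nonsingularity at some extra cost. We ask what that cost is. For complex matrices no extra inversion is needed: one random scalar makes the two-inversion formula applicable to every nonsingular input \cite{DLY22}. We show that quaternions behave differently. Among algorithms built from linear combinations, inversions and a bounded number of multiplications of $n\times n$ matrices, \emph{five} real inversions are necessary and sufficient to invert all nonsingular quaternion matrices. In complex arithmetic with conjugation the number is \emph{three}.

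The extra inversion is caused by noncommutativity. For a simple algebra of degree $d$ in characteristic zero, with simple module of dimension $m$, block elimination inverts a generic matrix with $m$ inversions. We prove that the exact number for all nonsingular matrices, in the same model, is $m+d-1$ (Theorem~\ref{thm:main}). The main step is to construct a nonsingular matrix that a short algorithm cannot tell apart from the zero matrix during its first $d-1$ inversions.

We proceed as follows. Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} fixes the notation and the model. In Section~\ref{sec:main} we derive the algorithms and prove their optimality. Section~\ref{sec:comparison} compares them with other methods, and shows that four inversions do suffice if either transposition or $O(\log n)$ multiplications are allowed.

\section{Background}\label{sec:background}
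If a complex matrix $A+iB$ and its real part $A$ are nonsingular, then so is $A+BA^{-1}B=(A+iB)A^{-1}(A-iB)$, and the Frobenius formula
\begin{equation}\label{eq:frob}
(A+iB)^{-1}=(I-iA^{-1}B)(A+BA^{-1}B)^{-1}
\end{equation}
computes the inverse with two real inversions and three real multiplications. Dai, Lim and Ye \cite{DLY22} studied its complexity and removed the hypothesis on $A$. The quaternion algorithm of \cite{CUY23} applies \eqref{eq:frob} twice.

Lower bounds for generic inputs belong to the theory of inversion height. Reutenauer \cite{Reu96} proved that the entries of the inverse of an $r\times r$ matrix of noncommuting variables need $r$ nested inversions. This circle of ideas goes back to Eggan's cycle complexity of automata \cite{Eggan63}; see \cite{BR11}. Such bounds do not depend on where a formula is defined.

For nongeneric inputs, the closest work we know is that of Vol\v{c}i\v{c} \cite{Vol17}. He shows that every nonsingular block matrix lies in the domain of some rational formula for the inverse \cite[Lemma~3.9]{Vol17}. That formula involves a polynomial which depends on the matrix and whose degree is unbounded. He also shows that no single formula covers all nonsingular $2\times2$ block matrices \cite[Example~3.13]{Vol17}. His counterexample is built from the coefficients of the formula, so it does not apply to algorithms with random or adaptively chosen scalars. For those, one matrix has to defeat a whole continuous family of formulas.

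On the algorithmic side, Watt \cite{Watt06,Watt24} avoids singular blocks by passing to the normal equations, which requires transposition. Stewart \cite{Stewart74} alters bad pivots in Gaussian elimination and undoes the alteration afterwards. Our algorithms also alter pivots, but use the altered elimination only to build a preconditioner.

\section{Quaternion Matrices and Programs}\label{sec:model}
We write $Z\in M_n(\HH)$ as
\[
Z=A+iB+jC+kD=Z_1+Z_2j,\qquad Z_1=A+iB,\quad Z_2=C+iD,
\]
with $A,B,C,D$ real, and call $Z_1$ the \emph{complex part} of $Z$. The matrix $Z$ is nonsingular if and only if
\[
\widehat Z=\begin{bmatrix}Z_1&Z_2\\-\overline{Z_2}&\overline{Z_1}\end{bmatrix}
\]
is. If $Z$ and $Z_1$ are nonsingular, then so is the Schur complement $S=Z_1+Z_2\overline{Z_1}^{\,-1}\overline{Z_2}$, and the formula of \cite{CUY23} reads
\begin{equation}\label{eq:quat}
Z^{-1}=S^{-1}-j\,\overline{Z_1}^{\,-1}\overline{Z_2}\,S^{-1}.
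\end{equation}
It takes two complex inversions and three complex multiplications. Suppose that the real parts of $Z_1$ and $S$ are nonsingular too. Then \eqref{eq:frob} and Gauss's three-multiplication rule turn \eqref{eq:quat} into $4$ real inversions and $15$ real multiplications. Here we count $A^{-1}B$ as an inversion followed by a multiplication.

Random scalars alone cannot supply these hypotheses. The matrix
\[
Z_0=\begin{bmatrix}0&i&j\\-i&0&k\\-j&-k&0\end{bmatrix}
\]
satisfies $Z_0^2=2I-Z_0$, so it is nonsingular. However, for all $p,q\in\HH$ the complex part of $pZ_0q$ is a $3\times3$ skew-symmetric matrix, hence singular. This is a quaternion form of a classical example on noncommutative rank \cite[Example~1.1]{DM16}.

We state the model for an arbitrary algebra. Let $\Bbbk$ be a field of characteristic zero with algebraic closure $\kb$, and let $\cA$ be an associative $\Bbbk$-algebra with basis $e_1=1,e_2,\dots,e_g$. A matrix $Z\in M_n(\cA)$ is given by its \emph{components} $X_a\in M_n(\Bbbk)$, where $Z=\sum_aX_ae_a$.

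A \emph{program} of \emph{length} $s$ starts from $I,X_1,\dots,X_g$ and executes $s$ instructions. Each instruction either multiplies two linear combinations of the matrices obtained so far, or inverts one such combination. The output consists of $g$ further linear combinations. All coefficients lie in $\Bbbk$ unless we say otherwise. The program \emph{inverts} $Z$ if every inverse that it calls for exists and the outputs are the components of $Z^{-1}$.

We define $\nu(\cA)$ to be the least $h$ with the following property: for some $s$, every nonsingular matrix over $\cA$, of every size, is inverted by some program of length at most $s$ with at most $h$ inversions. The program may depend on the matrix in any way. Thus lower bounds on $\nu(\cA)$ apply to algorithms that draw random scalars, test matrices for singularity and branch.

If $\cA$ is simple, we denote by $m$ the dimension over $\Bbbk$ of its simple module. We denote by $d$ its \emph{degree}, so that $\cA\otimes\kb\cong M_d(\kb)^c$ for some $c$. For $\HH$ over $\RR$ we have $m=4$ and $d=2$.

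\section{Inverting Nonsingular Quaternion Matrices}\label{sec:main}
We begin by showing that one real inversion buys a nonsingular complex part.

\begin{lemma}\label{lem:precond}
Let $Z\in M_n(\HH)$ be nonsingular, and put $K=\tau_1C+\tau_2D$ and $G=I+\tau_3A+\tau_4B$. There is a nonzero $p\in\CC[\tau_1,\dots,\tau_4]$ of degree at most $3n$ with the following property. If $\tau\in\RR^4$ and $p(\tau)\ne0$, then $G$, the matrix $(I+jKG^{-1})Z$ and its complex part are all nonsingular.
\end{lemma}
\begin{proof}
Let $p=p_1p_2p_3$, where
\[
p_1=\det G,\qquad p_2=\det(G+iK),\qquad p_3=\det\begin{bmatrix}Z_1&K\\ \overline{Z_2}&G\end{bmatrix}.
\]
Each factor has degree at most $n$, and $p_1(0)=p_2(0)=1$. At the complex point $\tau=\lambda(-1,-i,1,-i)$ we have $K=-\lambda Z_2$ and $G=I+\lambda\overline{Z_1}$. The coefficient of $\lambda^n$ in $p_3$ is then $\det\widehat Z\neq0$. Hence $p\ne0$.

Now let $\tau$ be real with $p(\tau)\ne0$. Since $\RR+j\RR\cong\CC$, the matrix $G+jK$ is nonsingular, and therefore so is $(I+jKG^{-1})Z$. Its complex part is $Z_1-KG^{-1}\overline{Z_2}$, which has determinant $p_3/p_1$.
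\end{proof}

\subsection{The preconditioned Frobenius algorithm and its complexity}
We combine Lemma~\ref{lem:precond} with multiplication by a random complex scalar, as in \cite{DLY22}, to obtain Algorithm~\ref{alg:main}.

\begin{algorithm}[!htbp]
\caption{preconditioned Frobenius inversion}\label{alg:main}
\begin{algorithmic}[1]
\Require nonsingular $Z=A+iB+jC+kD\in M_n(\HH)$ and random $\tau_1,\dots,\tau_5\in\RR$
\Ensure inverse of $Z$
\State compute $R=(\tau_1C+\tau_2D)(I+\tau_3A+\tau_4B)^{-1}$.
\State compute $Z'=(1+i\tau_5)(Z+jRZ)$.
\State compute $W=(Z')^{-1}(1+i\tau_5)$, inverting $Z'$ by \eqref{eq:quat} and \eqref{eq:frob}.
\State\Return $Z^{-1}=W+WRj$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:main} uses $5$ inversions and $24$ multiplications in $M_n(\RR)$, and its output is correct whenever the five inverses exist. Let $Z$ be nonsingular and let the $\tau_l$ be drawn independently and uniformly from a finite set $\Omega\subset\RR$. Then the five inverses exist with probability at least $1-5n/|\Omega|$.
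\end{proposition}
\begin{proof}
The matrix $R$ is real, so the four lines use $1$, $4$, $15$ and $4$ multiplications. With $\mu=1+i\tau_5$ we have $Z'=\mu(I+jR)Z$, which gives $Z^{-1}=W(I+jR)$.

By the Schwartz--Zippel lemma \cite{Schwartz80}, the polynomial $p$ of Lemma~\ref{lem:precond} vanishes with probability at most $3n/|\Omega|$. If it does not vanish, the complex part $F$ and the Schur complement $S$ of $(I+jR)Z$ are nonsingular. Those of $Z'$ are $\mu F$ and $\mu S$. The polynomial
\[
\det\operatorname{Re}(\mu F)=\det(\operatorname{Re}F-\tau_5\operatorname{Im}F)
\]
has degree at most $n$ in $\tau_5$, and its right-hand side is nonzero at $\tau_5=-i$. The same holds for $S$. So line 3 succeeds for all but at most $2n$ values of $\tau_5$.
\end{proof}

\subsection{The algorithm over a simple algebra}
In general the preconditioner costs $d-1$ inversions. We use the familiar fact that inversions which do not depend on each other can be merged into one:
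\begin{equation}\label{eq:merge}
P_l^{-1}=P_{l+1}\cdots P_c\,(P_1\cdots P_c)^{-1}\,P_1\cdots P_{l-1}.
\end{equation}
We call a block matrix \emph{strongly regular} if all of its leading principal block submatrices, including the matrix itself, are nonsingular.

\begin{proposition}\label{prop:upper}
Let $\cA$ be simple. There is a program with $m+d-1$ inversions, whose coefficients are polynomials over $\Bbbk$ in finitely many parameters, with the following property. For every $n$ and every nonsingular $Z\in M_n(\cA)$, it inverts $Z$ for all parameter values in $\Bbbk$ outside the zero set of a nonzero polynomial depending on $Z$.
\end{proposition}
\begin{proof}
We first work over $\kb$. There $Z$ becomes a list of $c$ nonsingular $d\times d$ block matrices, whose blocks are linear combinations of the components of $Z$. Let $M$ be one of them.

For all but finitely many $\lambda\in\kb$, every trailing principal block submatrix of $M+\lambda I$ is nonsingular. Block row elimination with pivots in positions $d,d-1,\dots,2$ then uses $d-1$ inversions. It produces a block matrix $U$ such that $L=U(M+\lambda I)$ is block lower triangular and nonsingular. We have
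\[
UM=L\cdot(M+\lambda I)^{-1}M.
\]
The factor $(M+\lambda I)^{-1}M$ equals $I$ at $\lambda=0$, so it is strongly regular for all but finitely many $\lambda$. Left multiplication by $L$ preserves strong regularity. We treat the $c$ block matrices in parallel using \eqref{eq:merge}. This gives a program over $\kb$ with $d-1$ inversions, whose sequence of instruction types does not depend on $Z$. It outputs a matrix $W$ such that all $c$ block matrices of $WZ$ are strongly regular.

Let $\rho:\cA\to M_m(\Bbbk)$ be the representation on the simple module. It is injective, and it turns matrices over $\cA$ into $m\times m$ block matrices. Over $\kb$ it is conjugate to a direct sum of projections onto the factors $M_d(\kb)$. Hence there are $P,Q\in M_m(\kb)$, acting on block rows and block columns, such that $\Gamma=P\rho(WZ)Q$ is strongly regular.

Now regard all coefficients of the program for $W$, together with the entries of $P$ and $Q$, as free parameters. The parameter values for which $W$ is defined and $\Gamma$ is strongly regular form a Zariski open set, and we have just shown that it is not empty. For values in this set that lie in $\Bbbk$, block elimination over $\Bbbk$ inverts $\Gamma$ with $m$ inversions. Finally $\rho(Z^{-1})=Q\Gamma^{-1}P\rho(W)$, and the components of $Z^{-1}$ are linear combinations of the blocks of this matrix.
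\end{proof}

\subsection{Two widths of a module}
We turn to the lower bound. Until Theorem~\ref{thm:main} is proved, $\cA$ is simple. In order to cover complex arithmetic as well, we allow programs to have coefficients in a field $\KK$ with $\Bbbk\subseteq\KK\subseteq\kb$.

By a \emph{module} we mean a finite-dimensional vector space $V$ with linear operators $T_1,\dots,T_g$. For a subspace $U$ we write
\[
TU=\textstyle\sum_aT_aU,\qquad U^+=U+TU,\qquad\text{and we put}\quad\Theta=1+T_1 .
\]
To subspaces $U\subseteq U'$ we assign two costs:
\begin{align}
\alpha(U,U')&=\dim\,(U+TU')/U,\label{eq:alpha}\\
\beta(U,U')&=\dim {U'}^+/U'+\dim\,\{u\in U':\Theta u\in U^+\}/U\label{eq:beta1}\\
&=\dim U^+/U+\dim {U'}^+/(U^++\Theta U').\label{eq:beta2}
\end{align}
The two expressions for $\beta$ agree by rank--nullity for the map $U'/U\to {U'}^+/U^+$ induced by $\Theta$. For $w\in\{\alpha,\beta\}$, the \emph{width} $w(V)$ is the minimum of $\max_l w(U_{l-1},U_l)$ over all chains of subspaces $0=U_0\subseteq\dots\subseteq U_r=V$.

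These widths are basis-free relatives of cycle complexity, and part (a) of the next lemma follows the pattern of Reutenauer's treatment of star height \cite{Reu96,BR11}. The width $\alpha$ will account for the first $d-1$ inversions, and $\beta$ for the other $m$.

\begin{lemma}\label{lem:width}
Let $V$ be a module and $w\in\{\alpha,\beta\}$.
\begin{enumerate}[(a)]
\item If $V_0$ is a submodule, then $w(V)=\max\{w(V_0),w(V/V_0)\}$.
\item If two module structures on $V$ agree on a hyperplane, their widths differ by at most $1$.
\item If $TU=V$ for every subspace $U\ne0$, then $\alpha(V)\ge\dim V$. If in addition $\Theta=0$, then $\beta(V)\ge\dim V$.
\item If $\Theta$ is invertible, then $\beta(V)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a chain in $V$. If we intersect it with $V_0$, each quotient space in \eqref{eq:alpha} and \eqref{eq:beta1} is replaced by one that embeds in it. If we project it to $V/V_0$, each quotient space in \eqref{eq:alpha} and \eqref{eq:beta2} is replaced by an image of it. So $w(V_0)$ and $w(V/V_0)$ are at most $w(V)$. Conversely, a chain in $V_0$ followed by the preimage of a chain in $V/V_0$ is a chain in $V$ whose steps have the same costs.

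(b) Let $H$ be the hyperplane. Given a chain for the first structure, intersect its members with $H$ and append $V$. The cost of $(U\cap H,U'\cap H)$ is the same for both structures, since operators are applied only to vectors of $H$. Compare it with the cost of $(U,U')$. In \eqref{eq:alpha} and in the first term of \eqref{eq:beta1}, the numerator does not grow and the denominator loses at most one dimension. The second quotient in \eqref{eq:beta1} is replaced by one that embeds in it. So the cost grows by at most $1$. The last step $(H,V)$ costs at most $1$ for any structure.

(c) For $V\neq0$, every chain has a step $(0,U)$ with $U\ne0$. This step costs $\dim V$, by \eqref{eq:alpha} and \eqref{eq:beta2} respectively.

(d) Use the chain $0\subseteq V$.
\end{proof}

For a tuple $Y\in M_n(\Bbbk)^g$ we put $Z(Y)=I+\sum_aY_ae_a$, and we regard a program as acting on $I,Y_1,\dots,Y_g$. We call $Y$ \emph{regular} for a module $V$ over $\KK$ if the operator
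\begin{equation}\label{eq:regular}
\psi\longmapsto\psi-\textstyle\sum_aY_a\psi T_a
\end{equation}
on $\Hom(V,\KK^n)$ is invertible. A submodule $V_0$ makes this operator block triangular. Hence $Y$ is regular for $V$ if and only if it is regular for both $V_0$ and $V/V_0$.

We attach modules to a program by the standard calculus of rational series \cite{BR11}. Every noncommutative power series $e\in\KK\langle\!\langle y_1,\dots,y_g\rangle\!\rangle$ can be written uniquely as $e=e(0)+\sum_ay_a\,\partial_ae$. The operators $\partial_a$ satisfy
\begin{equation}\label{eq:leibniz}
\partial_a(ev)=(\partial_ae)v+e(0)\,\partial_av.
\end{equation}
Suppose that a program can be run on $y_1,\dots,y_g$, meaning that every series it inverts has a nonzero constant term. Let $E_0$ be the span of $1,y_1,\dots,y_g$. If instruction $t$ forms the product $uv$, or the inverse $v=u^{-1}$, we put
\[
E_t=E_{t-1}+E_{t-1}v.
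\]
Then $E_t$ contains the results of the first $t$ instructions, and $\dim E_t\le(g+1)2^t$.

\begin{lemma}\label{lem:program}
Each $E_t$ is a module under $T_a=\partial_a$, and $\alpha(E_0)=0$. Moreover:
\begin{enumerate}[(a)]
\item For $w\in\{\alpha,\beta\}$ we have $w(E_t)\le w(E_{t-1})$ if instruction $t$ is a multiplication, and $w(E_t)\le w(E_{t-1})+1$ if it is an inversion.
\item If every inverse called for by the program exists at $Y$, then $Y$ is regular for every $E_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
All $\partial_a$ act as zero on the composition factors of $E_0$. So $\alpha(E_0)=0$, and every $Y$ is regular for $E_0$. Write $E=E_{t-1}$.

(a) For a multiplication we have $v\in E$. By \eqref{eq:leibniz}, $E_t$ is a module and $e\mapsto ev+E$ is a homomorphism from $E$ onto $E_t/E$. For an inversion, \eqref{eq:leibniz} gives
\[
\partial_a(eu^{-1})=(\partial'_ae)u^{-1},\qquad\text{where}\quad\partial_a'e=\partial_ae-\frac{e(0)}{u(0)}\,\partial_au .
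\]
Let $E'$ be the space $E$ with the operators $\partial'_a$. Then $Eu^{-1}$ is a module isomorphic to $E'$, and $E_t$ is a quotient of $E\oplus E'$. The structures $E$ and $E'$ agree on the hyperplane $e(0)=0$. In both cases the claim follows from Lemma~\ref{lem:width}(a),(b).

(b) If $Y$ is regular for $E_t$, there is a unique linear map $\ev:E_t\to M_n(\KK)$ such that
\begin{equation}\label{eq:ev}
\ev(e)=e(0)I+\textstyle\sum_aY_a\ev(\partial_ae).
\end{equation}
By uniqueness it extends the corresponding map on $E_{t-1}$. Also $\ev(1)=I$ and $\ev(y_a)=Y_a$. We prove by induction on $t$ that $Y$ is regular for $E_t$, and that $\ev$ sends the results of the first $t$ instructions to the matrices computed at $Y$.

For a multiplication, regularity follows because $E_t/E$ is a quotient of $E$. For an inversion it suffices to prove that $Y$ is regular for $E'$. Let $\psi:E\to\KK^n$ satisfy $\psi=\sum_aY_a\psi\partial'_a$. Then
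\[
\psi(e)=e(0)\xi+\textstyle\sum_aY_a\psi(\partial_ae),\qquad\text{where}\quad\xi=-u(0)^{-1}\sum_aY_a\psi(\partial_au).
\]
Regularity for $E$ forces $\psi(e)=\ev(e)\xi$. Since $\partial'_au=0$ for all $a$, we get $\ev(u)\xi=\psi(u)=0$. But $\ev(u)$ is the matrix inverted by instruction $t$. Hence $\xi=0$ and $\psi=0$.

In both cases, \eqref{eq:leibniz} and \eqref{eq:ev} show that the maps $e\mapsto\ev(ev)$ and $e\mapsto\ev(e)\ev(v)$ on $E$ both solve
\[
\chi(e)=e(0)\ev(v)+\textstyle\sum_aY_a\chi(\partial_ae).
\]
By regularity they coincide. Taking $e=u$ gives $\ev(uv)=\ev(u)\ev(v)$, which completes the induction.
\end{proof}

\subsection{A hard matrix}
Next we construct one polynomial that annihilates all modules of bounded dimension and small width $\alpha$. We identify modules of dimension $r$ over $\kb$ with tuples in $M_r(\kb)^g$, on which $\GL_r$ acts by conjugation. Let $\cT_r$ be the algebra of equivariant polynomial maps $M_r(\kb)^g\to M_r(\kb)$. We need two classical facts.
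\begin{enumerate}[(F1)]
\item The algebra $\cT_r$ is generated by the coordinate maps $x_1,\dots,x_g$ and the scalar maps $\tr(\omega)I$, where $\omega$ runs over the words in the $x_a$ \cite{Procesi76}.
\item The orbit of a simple module is Zariski closed \cite{Artin69}. Given two disjoint closed invariant sets, some invariant polynomial equals $0$ on the first and $1$ on the second \cite[Ch.~1, \S2]{MFK94}.
\end{enumerate}

\begin{lemma}\label{lem:separate}
Let $\Sigma$ be a simple module over $\kb$ of dimension $d$ with $\alpha(\Sigma)\ge d$. For every $N$ there is an $f\in\kb\langle x_1,\dots,x_g\rangle$ that acts as the identity on $\Sigma$, and as zero on every module $V$ over $\kb$ with $\dim V\le N$ and $\alpha(V)<d$.
\end{lemma}
\begin{proof}
Let $\cX_r\subseteq M_r(\kb)^g$ be the set of modules with $\alpha<d$. It is invariant, and we claim that it is closed. Only strictly increasing chains matter, and these form finitely many flag varieties. The inequalities $\alpha(U_{l-1},U_l)<d$ are closed conditions on the pair consisting of a chain and a tuple. Since flag varieties are projective, the claim follows.

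We use Razmyslov's method of absorbing traces into alternating polynomials; see \cite{Rowen80}. Put $q=r^2$, and let $J_r$ be the ideal of $\kb\langle x\rangle$ spanned by the Capelli polynomials
\[
\gamma(u;v)=\sum_{\sigma\in S_q}\operatorname{sgn}(\sigma)\,v_0u_{\sigma(1)}v_1\cdots u_{\sigma(q)}v_q,\qquad u_l,v_l\in\kb\langle x\rangle .
\]
It has three properties.
\begin{enumerate}[(i)]
\item \emph{$J_r$ annihilates every module of dimension less than $r$.} Indeed, $\gamma$ is alternating in $r^2$ arguments.
\item \emph{On a simple module of dimension $r$, the image of $J_r$ is $M_r(\kb)$.} By Burnside's theorem the $u_l$ and $v_l$ can take arbitrary values. Let the $u_l$ be the $q$ matrix units, and let the $v_l$ be matrix units with $v_0u_1v_1\cdots u_qv_q\ne0$. All other terms of $\gamma$ then vanish, so the image of $J_r$ is a nonzero ideal.
\item \emph{The image of $J_r$ in $\cT_r$ is an ideal of $\cT_r$.} Left multiplication by $z$ on the $q$-dimensional space $M_r(\kb)$ has trace $r\tr(z)$. As $\gamma$ is alternating and $q$-linear in $u$, on $r\times r$ matrices we have
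\[
\textstyle\sum_{l}\gamma(u_1,\dots,zu_l,\dots,u_q;v)=r\tr(z)\,\gamma(u;v).
\]
Now apply (F1).
\end{enumerate}

For each $r\ge d$ we construct $f_r$ that is the identity on $\Sigma$ and vanishes on $\cX_1,\dots,\cX_r$. By (F2) there is an invariant $\phi$ that vanishes on $\cX_d$ and equals $1$ at $\Sigma$. By (ii) some $\gamma\in J_d$ is the identity on $\Sigma$. By (iii) the map $\phi\gamma$ is given by some $f_d\in J_d$, and by (i) this polynomial vanishes on the smaller modules too.

Let $r>d$ and put $p=(f_{r-1})^r$. If a module in $\cX_r$ is not simple, then $f_{r-1}$ annihilates its composition factors by Lemma~\ref{lem:width}(a), so $p$ annihilates the module. Let $\mathfrak a$ be the ideal of polynomial functions on $M_r(\kb)^g$ generated by the functions that vanish on $\cX_r$ and by all $\det\gamma$ with $\gamma\in J_r$. By (ii), every zero of $\mathfrak a$ is a nonsimple module in $\cX_r$. By the Nullstellensatz the entries of $p$ lie in the radical of $\mathfrak a$, so the entries of some power $p^b$, $b\geq1$, lie in $\mathfrak a$. Thus
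\[
p^b=\Phi_0+\textstyle\sum_{l\ge1}\det(\gamma_l)\,\Phi_l ,
\]
where the sum is finite, $\gamma_l\in J_r$, the $\Phi_l$ are matrix-valued polynomial maps, and $\Phi_0$ vanishes on $\cX_r$.

Apply the Reynolds operator of $\GL_r$, which projects such maps onto $\cT_r$. It fixes $p^b$, it is linear over invariants, and it preserves vanishing on $\cX_r$. So we may assume that every $\Phi_l$ lies in $\cT_r$. The adjugate of $\gamma_l$ also lies in $\cT_r$, and $\det(\gamma_l)\Phi_l=\gamma_l\operatorname{adj}(\gamma_l)\Phi_l$. By (iii) there is therefore a $\gamma\in J_r$ that agrees with $p^b$ on $\cX_r$.

Put $f_r=p^b-\gamma$. It vanishes on $\cX_r$. By (i) it agrees with $p^b$ on all modules of smaller dimension. So it vanishes on $\cX_1,\dots,\cX_{r-1}$ and is the identity on $\Sigma$.
\end{proof}

We make the dual space $\cA^*$ a module by
\[
(T_a\lambda)(z)=-\lambda(e_az).
\]
Up to sign, $T_a$ is the natural right action of $e_a$. So the $T_a$ span an algebra isomorphic to $\cA^{\mathrm{op}}$, and $\Theta=0$ because $e_1=1$. A simple submodule $\Sigma$ of $\cA^*\otimes\KK$ is a simple right $\cA\otimes\KK$-module, and $TU=\Sigma$ for every nonzero subspace $U\subseteq\Sigma$. By Lemma~\ref{lem:width}(c),
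\begin{equation}\label{eq:simple}
\alpha(\Sigma)\ge\dim\Sigma,\qquad\beta(\Sigma)\ge\dim\Sigma .
\end{equation}

The zero matrix corresponds to $Y=(-I,0,\dots,0)$, and this tuple is regular for $V$ exactly when $\Theta$ is invertible. The next lemma provides a nonsingular matrix that behaves in the same way on small modules.

\begin{lemma}\label{lem:hard}
For every $N\geq1$ there is a tuple $Y$ over $\Bbbk$ such that $Z(Y)$ is nonsingular and the following holds. If $V$ is a module over $\KK$ with $\dim V\le N$ and $\alpha(V)<d$, then $Y$ is regular for $V$ if and only if $\Theta$ is invertible on $V$.
\end{lemma}
\begin{proof}
Let $\mathcal I\subseteq\kb\langle x\rangle$ be the ideal of polynomials that vanish on $\cX_1,\dots,\cX_N$. It is stable under the Galois group of $\kb/\Bbbk$, so it is spanned by $\mathcal I_0=\mathcal I\cap\Bbbk\langle x\rangle$. A simple submodule of $\cA^*\otimes\kb$ has dimension $d$. By \eqref{eq:simple} and Lemma~\ref{lem:separate}, $\mathcal I$ does not annihilate it. Hence the image of $\mathcal I_0$ in the simple algebra $\cA^{\mathrm{op}}$ is a nonzero ideal, and some $f\in\mathcal I_0$ acts as the identity on $\cA^*$. Since $\cX_1$ contains the zero tuple, $f$ has no constant term.

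We now linearize $f-x_1=\sum_\omega p_\omega\omega$, where $\omega$ runs over the words of lengths $1,\dots,\delta$. Index the coordinates of $\Bbbk^n$ by the words of length less than $\delta$, including the empty word $\varnothing$. Define $Y_a$ by
\[
(Y_a\xi)_\varnothing=\sum_\omega p_{\omega x_a}\xi_\omega,\qquad(Y_a\xi)_{\omega x_a}=\xi_\omega,\qquad(Y_a\xi)_{\omega x_b}=0\quad(b\ne a).
\]
Let $V$ be any module, and write $\psi\in\Hom(V,\KK^n)$ as a family of linear forms $\psi_\omega$. Then $\psi$ lies in the kernel of \eqref{eq:regular} if and only if
\[
\psi_{\omega x_a}=\psi_\omega T_a\quad(|\omega|<\delta-1),\qquad\psi_\varnothing=\sum_{\omega,a}p_{\omega x_a}\psi_\omega T_a .
\]
Equivalently, $\psi_\omega=\psi_\varnothing\,\omega(T)$ for all $\omega$, and $\psi_\varnothing(\Theta-f(T))=0$. So $Y$ is regular for $V$ if and only if $\Theta-f(T)$ is invertible.

Extending scalars does not increase $\alpha$, so $f(T)=0$ on the modules in the statement. This proves the second assertion. On $\cA^*$ we have $\Theta-f(T)=-1$, so $Y$ is regular for $\cA^*$. Under the identification $\Hom(\cA^*,\Bbbk^n)=\cA^n$, the operator \eqref{eq:regular} is left multiplication by $Z(Y)$. Therefore $Z(Y)$ is nonsingular.
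\end{proof}

\subsection{Optimality}
Let $m_\KK$ be the least dimension over $\KK$ of a nonzero right $\cA\otimes\KK$-module, so that $m_\Bbbk=m$.

\begin{theorem}\label{thm:main}
Let $\cA$ be a finite-dimensional simple algebra of degree $d$ over a field $\Bbbk$ of characteristic zero, and let $\Bbbk\subseteq\KK\subseteq\kb$. For every $s$ there is a nonsingular matrix $Z$ over $\cA$ such that every program of length at most $s$ with coefficients in $\KK$ that inverts $Z$ contains at least $m_\KK+d-1$ inversions. Consequently
\[
\nu(\cA)=m+d-1.
\]
\end{theorem}

The order of the quantifiers matters here. The matrix is chosen before the program, and the program is only required to be correct on this one matrix.

\begin{proof}
Put $N=(g+1)2^s+g$ and take $Y$ from Lemma~\ref{lem:hard}. Let $Y'_a$ be left multiplication by $y_a$ on the quotient of $\Bbbk\langle y\rangle$ by the words of length greater than $N$. The $Y'_a$ are jointly nilpotent, so
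\[
Z=Z(Y)\oplus Z(Y')
\]
is nonsingular. Consider a program of length $s'\le s$ that inverts $Z$. It inverts both summands.

We first use $Y'$ to show that $\beta(E_{s'})\ge m_\KK$. Every matrix computed at $Y'$ is left multiplication by a truncated series, and it is nonsingular only if the constant term is nonzero. So the program can be run on $y_1,\dots,y_g$. Its outputs agree in degrees at most $N$ with the components of
\[
W=\bigl(1+\textstyle\sum_ay_ae_a\bigr)^{-1}=1-\sum_ay_ae_aW.
\]
This identity shows that $\lambda\mapsto\lambda(W)$ is a homomorphism from $\cA^*\otimes\KK$ to the space of series. It is injective, since the coefficient of $y_a$ in $\lambda(W)$ is $-\lambda(e_a)$. Let $E_W$ be its image, which is the span of the components of $W$.

The differences between the outputs and the components of $W$ lie in the module $E_{s'}+E_W$, whose dimension is at most $N$. Suppose that a nonzero series in this module has a shortest word of length $\ell$. Removing the letters of that word one at a time by the operators $\partial_a$ gives series of orders $\ell,\ell-1,\dots,0$. They are linearly independent, so $\ell<N$. Hence the differences vanish and $E_W\subseteq E_{s'}$. By \eqref{eq:simple} and Lemma~\ref{lem:width}(a), $\beta(E_{s'})\ge m_\KK$.

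Next we use $Y$. Let $t\le s'$ be the largest index such that the first $t$ instructions contain at most $d-1$ inversions. By Lemma~\ref{lem:program}, $\alpha(E_t)<d$ and $Y$ is regular for $E_t$. By Lemma~\ref{lem:hard}, $\Theta$ is invertible on $E_t$, so $\beta(E_t)=0$ by Lemma~\ref{lem:width}(d). In particular $t<s'$, and thus the first $t$ instructions contain exactly $d-1$ inversions. The remaining instructions raise $\beta$ from $0$ to at least $m_\KK$. By Lemma~\ref{lem:program}(a) they contain at least $m_\KK$ inversions.

Taking $\KK=\Bbbk$ gives $\nu(\cA)\ge m+d-1$. Since $\Bbbk$ is infinite, Proposition~\ref{prop:upper} gives the reverse inequality.
\end{proof}

\begin{corollary}\label{cor:quat}
Programs of bounded length need exactly five real inversions to invert all nonsingular quaternion matrices. If complex matrices, complex scalars and entrywise conjugation are allowed, they need exactly three complex inversions. Algorithm~\ref{alg:main} attains both numbers.
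\end{corollary}
\begin{proof}
The real case is Theorem~\ref{thm:main} with $m=4$ and $d=2$. In complex arithmetic, line 3 of Algorithm~\ref{alg:main} takes two inversions, so the total is three.

For the complex lower bound we remove conjugations by computing $\overline P$ alongside every matrix $P$. The inputs $A,B,C,D$ are real, and \eqref{eq:merge} yields both $P^{-1}$ and $\overline P^{\,-1}$ from one inversion, a reduction also used in \cite{CUY23}. The length grows by a factor of at most four and the number of inversions is unchanged. Now apply Theorem~\ref{thm:main} with $\KK=\CC$ and $m_\CC=2$.
\end{proof}

\begin{corollary}\label{cor:all}
For every nonzero finite-dimensional unital associative algebra $\cA$ in characteristic zero, $\nu(\cA)$ is the maximum of $m+d-1$ over the simple quotients of $\cA$. In particular $\nu(M_r(\Bbbk))=2r-1$. Over $\RR$ we have $\nu(M_r(\CC))=3r-1$ and $\nu(M_r(\HH))=6r-1$.
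\end{corollary}
\begin{proof}
Let $\mathfrak r$ be the radical, so that $\mathfrak r^g=0$ and $\cA/\mathfrak r$ is the product of the simple quotients. Fix a linear section of $\cA\to\cA/\mathfrak r$.

For the upper bound, invert the images of $Z$ in the simple quotients in parallel using \eqref{eq:merge}, and lift the result to a matrix $W$ by the section. Then $I-ZW\in M_n(\mathfrak r)$, so $Z^{-1}=W\sum_{l=0}^{g-1}(I-ZW)^l$.

For the lower bound, take a nonsingular matrix over a simple quotient, complete it by identity matrices in the other factors, and lift it. The lift is nonsingular, and its components are linear combinations of $I$ and the original components. So a program that inverts the lift gives a program for the original matrix with the same length and the same number of inversions.

The three examples have $(m,d)=(r,r)$, $(2r,r)$ and $(4r,2r)$.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:comparison}
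Corollary~\ref{cor:quat} assumes that transposition is not available and that the length is bounded. Neither assumption can be dropped.

\subsection{Two alternative methods}
\subsubsection{Normal equations}
Watt's method \cite{Watt06} writes $Z^{-1}=(Z^*Z)^{-1}Z^*$, where $Z^*$ is the conjugate transpose. The matrix $Z^*Z$ is positive definite. So are its complex part, its Schur complement and their real parts. Hence \eqref{eq:quat} and \eqref{eq:frob} always apply to it, and four real inversions suffice. By Corollary~\ref{cor:quat}, no bounded number of multiplications can replace the transpositions in this method. For real $r\times r$ block matrices the method uses $r$ block inversions, while $2r-1$ are needed without transposition.

\subsubsection{Polynomial preconditioning}
Like the polynomial multiplier in \cite{Vol17}, the preconditioner in Algorithm~\ref{alg:main} can be made free of inversions if its degree may grow with $n$.

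\begin{proposition}\label{prop:log}
For each $n$, a variant of Algorithm~\ref{alg:main} with $4$ real inversions and at most $24+2\lceil\log_2n\rceil$ real multiplications inverts every nonsingular $Z\in M_n(\HH)$ for almost all $\tau\in\RR^5$.
\end{proposition}
\begin{proof}
Keep the notation of Lemma~\ref{lem:precond}, and let $H=I-G$ and $\ell=\lceil\log_2n\rceil$. Replace $R=KG^{-1}$ by
\[
\widetilde R=K\prod_{l=0}^{\ell-1}\bigl(I+H^{2^l}\bigr)=K\sum_{l=0}^{2^\ell-1}H^l .
\]
As power series in $\tau_1,\dots,\tau_4$, the matrices $R$ and $\widetilde R$ agree in degrees at most $n$. Hence so do $p_3/p_1$ and $\det(Z_1-\widetilde R\,\overline{Z_2})$. Since $p_3\ne0$, $\deg p_3\le n$ and $p_1(0)=1$, this determinant is a nonzero polynomial. The polynomial $\det(I+i\widetilde R)$ equals $1$ at $\tau=0$. So for almost all $\tau$ the matrix $(I+j\widetilde R)Z$ and its complex part are nonsingular. We conclude as in Proposition~\ref{prop:alg}.
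\end{proof}

\subsection{Comparison}
Table~\ref{tab:comparison} lists these methods, with all operations counted in $M_n(\RR)$. The embeddings of $M_n(\HH)$ in $M_{2n}(\CC)$ and $M_{4n}(\RR)$ discussed in \cite{CUY23} are not listed, because they invert larger matrices.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
method & inversions & multiplications & transposition & inputs\\
\midrule
real Frobenius inversion \cite{CUY23} & $4$ & bounded & no & generic\\
normal equations \cite{Watt06} & $4$ & bounded & yes & nonsingular\\
Proposition~\ref{prop:log} (randomized) & $4$ & $O(\log n)$ & no & nonsingular\\
Algorithm~\ref{alg:main} (randomized) & $5$ & $24$ & no & nonsingular\\
\bottomrule
\end{tabular}
\medskip
\caption{comparison of methods}\label{tab:comparison}
\end{table}

\section{Discussion}
For transposition-free programs of bounded length, we have determined how many inversions are needed to invert all nonsingular matrices over any finite-dimensional associative algebra in characteristic zero. For a simple algebra the number exceeds that of plain block elimination by $d-1$. The excess vanishes exactly for fields, which explains why a random scalar repairs the complex Frobenius formula but not the quaternion one.

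Our results concern exact arithmetic. We have not studied the numerical stability of Algorithm~\ref{alg:main}, and we do not claim that its $24$ multiplications are optimal. The proof of Theorem~\ref{thm:main} gives no explicit bound on the size of the hard matrix. It shows that with four inversions the number of multiplications must be unbounded in $n$, but leaves open whether the logarithmic growth in Proposition~\ref{prop:log} is necessary.

\end{document}
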